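# On the convergence rates of sigmoid neural net estimators: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the rates of Döhler and Rüschendorf for the sigmoid net maximum likelihood estimator of a conditional log-hazard function, and for its adaptive version. The weights of the nets are unrestricted. The stochastic error is controlled by one product, whose mean under swaps of two samples is one. Covering numbers are bounded directly by counting solutions of Lagrange equations. No VC theory, concentration inequality or bound on connected components is used.

**Keywords:** sigmoid nets, right censoring, sieve estimator, covering number, model selection

## 1 Introduction

Döhler and Rüschendorf (2001), cited below as DR, studied maximum likelihood (ML) estimation of a log-hazard function of smoothness $p$ with $k$ covariates. Their main result, Theorem 2.1, gives the rate

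$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{2p}{2p+4(k+1)}}$$

for truncated sigmoid nets. Their Theorem 3.1 gives the rate $\rho_n\log n$ when $p$ is unknown.

Their proof imports the oracle inequalities of Döhler and Rüschendorf (2000), the approximation theorem of Mhaskar (1996), the passage from VC-dimension to covering numbers, and the VC bound of Karpinski and Macintyre (1997). The last of these rests in turn on the cell counting of Warren (1968) and on the bounds of Khovanskii (1991) for the components of Pfaffian sets.

We prove both theorems, for the same estimators, without quoting any of these results. The division into approximation error and stochastic error remains, but each step becomes a short direct argument.

- Both oracle inequalities follow by estimating the mean of one product from above and below (Sections 2 and 3).
- The tail of the sigmoid is an exponential, so approximation by nets reduces to polynomial approximation by a change of variables (Section 2).
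- A cover is obtained by taking the nearest parameter in each cell of a grid. These parameters solve equations of the form "polynomial times exponential equals constant". Jacobians preserve this form, so Khovanskii's Rolle argument applies without the theory of Pfaffian chains (Section 4).

Besides calculus and Jensen's inequality, we use the following textbook facts.

- *Sard's theorem.* The critical values of a smooth map form a null set. We also use that a compact smooth curve without boundary is a finite union of circles (Milnor (1965)).
- *Bézout's inequality.* For $m$ real polynomial equations in $m$ unknowns, the number of solutions with nonzero Jacobian determinant is at most the product of the degrees (Bochnak, Coste, and Roy (1998, §11.5)).
- *Jackson's theorem.* Let $Q$ be a cube, $p\in\mathbb N$ and $1\le q\le\infty$. For $h$ in the Sobolev space $W^{p,q}(Q)$ and $m\ge1$, some polynomial $P$ of degree less than $m$ in each variable satisfies $\|h-P\|_{L^q(Q)}\le C_{Q,p,q}\,m^{-p}\|h\|_{W^{p,q}(Q)}$ (Ditzian and Totik (1987, Chapter 12)).

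The model is that of Kooperberg, Stone, and Truong (1995). A survival time $T\ge0$ and a censoring time $C\in[0,1]$ are independent given a covariate $X\in[0,1]^k$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Put $d=k+1$. Let $f_0$ and $\overline F_0$ be the conditional density and survival function of $T$. The target $\alpha_0=\log(f_0/\overline F_0)$ satisfies $|\alpha_0|\le L$ on $[0,1]^d$, where $L>0$. The log-likelihood and its mean per observation are

$$L_n(\alpha)=\sum_{i=1}^n\Big(\delta_i\alpha(Y_i,X_i)-\int_0^{Y_i}e^{\alpha(t,X_i)}dt\Big),\qquad \Lambda(\alpha)=EL_1(\alpha).$$

On $[0,1]^d$ let $\mu(dt,dx)=f_0(t|x)\,P(C\ge t\mid X=x)\,dt\,P^X(dx)$. Conditional independence and $f_0=e^{\alpha_0}\overline F_0$ give, for bounded measurable $\varphi$,

$$E\,\delta\varphi(Y,X)=\int\varphi\,d\mu=E\int_0^Y(\varphi e^{\alpha_0})(t,X)\,dt. \tag{1.1}$$

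Hence, with $G(y)=e^y-1-y\ge0$, the $\Lambda$-error is

$$R(\alpha):=|\Lambda(\alpha)-\Lambda(\alpha_0)|=\Lambda(\alpha_0)-\Lambda(\alpha)=\int G(\alpha-\alpha_0)\,d\mu. \tag{1.2}$$

Let $\sigma(x)=1/(1+e^{-x})$, and let $\mathcal F(K)$ consist of the functions

$$f_\theta(z)=\sum_{i=1}^Kc_i\,\sigma(a_i^Tz+b_i),\qquad \theta=(a_i,b_i,c_i)_{i\le K}\in\mathbb R^{(d+2)K}.$$

The sieves are $T_M\circ\mathcal F(K)$, where $T_M$ is truncation to $[-M,M]$. Since maxima need not be attained, we admit any measurable estimator that comes within $1$ of the supremum of its criterion. The random suprema below are measurable by continuity in $\theta$.

We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$; DR leave the measure unnamed. The bounds pass to every measure dominated by a multiple of $\mu$, for instance to Lebesgue measure when $\mu$ has a density bounded away from zero. In going from their (2.9) to their (2.12), DR bound the error norm by the Lebesgue $L^q$-norm. We make this explicit: for some $A<\infty$,

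$$\|\varphi\|_2\le A\|\varphi\|_{L^q([0,1]^d)}\quad\text{for all bounded measurable }\varphi. \tag{1.3}$$

For $q=\infty$ we use the supremum norm and continuous versions of Sobolev functions. Then (1.3) holds for **every** law of $X$. For $2\le q<\infty$ it holds whenever $X$ has a bounded density. Some such condition is unavoidable in that case, because the Sobolev assumption does not constrain $\alpha_0$ on Lebesgue null sets.

## 2 Rates for the sigmoid net ML-estimator

We begin with a general error estimate. Let $U$ be uniform on $[0,1]$ and independent of the observations. Put $Z=(Y,\delta,X,U)$ and

$$\ell_\alpha(Z)=1_{\{U\le Y\}}\,(e^\alpha-e^{\alpha_0})(U,X)-\delta\,(\alpha-\alpha_0)(Y,X).$$

This loss involves $\alpha$ at only two points. Its average over $U$ is $L_1(\alpha_0)-L_1(\alpha)$, so $E\ell_\alpha=R(\alpha)$.

**Lemma 2.1** *There is $C_1=C_1(L)\ge3$ such that, for $M\ge L$, $B=C_1e^M$ and $|\alpha|\le M$,*

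$$|\ell_\alpha|\le B,\qquad E\ell_\alpha^2\le BR(\alpha),\qquad B^{-1}\|\alpha-\alpha_0\|_2^2\le R(\alpha)\le B\|\alpha-\alpha_0\|_2^2 .$$

**Proof:** Let $g=\alpha-\alpha_0$, so that $|g|\le M+L$. We have $|\ell_\alpha|\le e^M+2M\le3e^M$, and (1.1) gives

$$E\ell_\alpha^2\le2e^L\int\big((e^g-1)^2+g^2\big)\,d\mu .$$

The ratio $\big((e^y-1)^2+y^2\big)/\big(e^{|y|}G(y)\big)$ has finite limits at $0$ and $\pm\infty$, so it is bounded. Also $G(y)\le y^2e^{|y|}$. The claims now follow from (1.2). □

Let $N_n(\mathcal F)$ be the least $N$ with the following property. For any $4n$ points of $[0,1]^d$ there is a subset of $\mathcal F$ of size at most $N$, called a cover, such that each $\alpha\in\mathcal F$ is within $1/n$ of some member of the cover at all these points. Define

$$\Delta(\mathcal F)=\sup_{\alpha\in\mathcal F}\Big(L_n(\alpha)-L_n(\alpha_0)+\frac n3R(\alpha)\Big).$$

**Proposition 2.2** *For $\mathcal F=T_M\circ\mathcal F(K)$, $M\ge L$ and $B=C_1e^M$,*

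$$E\exp\Big(\frac{\Delta(\mathcal F)}{5B}\Big)\le e\,N_n(\mathcal F).$$

**Proof:** Put $\lambda=1/(5B)$ and $w_\alpha=e^{-\lambda\ell_\alpha}\in[\frac34,\frac54]$. Let $Z_1,\dots,Z_n$ be the observations extended by independent uniform variables $U_i$, and let $Z_1',\dots,Z_n'$ be an independent copy. Consider

$$\Pi(\alpha)=\prod_{i=1}^n\big(1+w_\alpha(Z_i)-w_\alpha(Z_i')\big).$$

*Upper bound.* Fix both samples, and take a cover for the $4n$ points at which $\alpha$ is evaluated. Replacing $\alpha$ by its approximant $\alpha'$ changes each loss by at most $(e^M+1)/n\le B/n$. It therefore changes each factor of $\Pi$ by at most $1/(2n)$. Every factor is at least $1/2$, so

$$\Pi(\alpha)\le(1+1/n)^n\,\Pi(\alpha')\le e\,\Pi(\alpha').$$

Thus $\sup_\alpha\Pi(\alpha)\le e\sum_{\alpha'}\Pi(\alpha')$, the sum running over the cover. This remains true, with the same cover, when some of the pairs $(Z_i,Z_i')$ are swapped. A swap turns a factor $1+x$ into $1-x$, so the average of $\Pi(\alpha')$ over all $2^n$ choices of swaps is exactly $1$. Since swaps preserve the joint law,

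$$E\sup_{\alpha\in\mathcal F}\Pi(\alpha)\le e\,N_n(\mathcal F). \tag{2.1}$$

*Lower bound.* Fix $\alpha$ and let $h=1-Ew_\alpha\le\frac14$. Lemma 2.1 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$h\ge\lambda R(\alpha)-\lambda^2BR(\alpha)=\tfrac45\lambda R(\alpha)\ge0 .$$

Consequently $w_\alpha+h\ge w_\alpha(1+\frac45h)\ge w_\alpha e^{h/2}$. Integrating $\Pi(\alpha)$ over the $Z_i'$ therefore yields

$$\prod_{i=1}^n\big(w_\alpha(Z_i)+h\big)\ge\exp\Big(\frac{\lambda n}3R(\alpha)-\lambda\sum_{i=1}^n\ell_\alpha(Z_i)\Big).$$

Next integrate over the $U_i$. By Jensen's inequality,

$$E\big(\Pi(\alpha)\mid\text{observations}\big)\ge\exp\Big(\lambda\Big(\frac n3R(\alpha)+L_n(\alpha)-L_n(\alpha_0)\Big)\Big).$$

Take the supremum over $\alpha$, then expectations, and apply (2.1). □

Swapping two samples goes back to Vapnik and Chervonenkis (1971). For its use in obtaining fast rates see Lee, Bartlett, and Williamson (1996) and Audibert (2009). Exponentiated losses are used in Barron and Cover (1991) and van Erven et al. (2015). Products of the type $\Pi$ occur in two-sample testing by betting; see Shekhar and Ramdas (2024).

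In Section 4 we prove that, for $n\ge2$ and $0<M\le n$,

$$\log\big(e\,N_n(T_M\circ\mathcal F(K))\big)\le C_2\,(K^4+K\log n), \tag{2.2}$$

where $C_2$ depends only on $d$. For $r\in\mathbb N$ put

$$K_{n,r}=\Big\lceil (n/\log n)^{\frac1{4+2r/d}}\Big\rceil .$$

Then

$$K_{n,p}^{-2p/d}\le\rho_n,\qquad K_{n,p}^4\,\frac{\log n}n\le16\rho_n. \tag{2.3}$$

**Theorem 2.3 (DR, Theorem 2.1)** *Let $p\in\mathbb N$, $2\le q\le\infty$ and $\alpha_0\in W^{p,q}([0,1]^d)$ with $|\alpha_0|\le L$. If $q<\infty$, let (1.3) hold. Then the ML-estimator $\widehat\alpha_n$ over $\mathcal F_n=T_L\circ\mathcal F(K_{n,p})$ satisfies*

$$E\|\widehat\alpha_n-\alpha_0\|_2^2=O(\rho_n),\qquad E|\Lambda(\widehat\alpha_n)-\Lambda(\alpha_0)|=O(\rho_n).$$

**Proof:** *Approximation error.* As $b\to\infty$,

$$e^b\sigma(a^Tz-b)=\frac{e^{a^Tz}}{1+e^{a^Tz-b}}\longrightarrow e^{a^Tz}$$

uniformly on $[0,1]^d$. Let $m=\lfloor K^{1/d}\rfloor\ge K^{1/d}/2$. A polynomial $P$ of degree less than $m$ in each variable has at most $K$ monomials. Hence $P(e^{z_1},\dots,e^{z_d})$ is a uniform limit of members of $\mathcal F(K)$.

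The substitution $y_j=e^{z_j}$ is a smooth diffeomorphism of $[0,1]^d$ onto $[1,e]^d$, so it changes Sobolev and $L^q$-norms by bounded factors. Jackson's theorem, applied to $\alpha_0(\log y_1,\dots,\log y_d)$, thus gives

$$\inf_{f\in\mathcal F(K)}\|f-\alpha_0\|_{L^q}=O(K^{-p/d}).$$

Truncation at a level $M\ge L$ does not increase the error at any point. By (1.3),

$$\inf_{\alpha\in T_M\circ\mathcal F(K)}\|\alpha-\alpha_0\|_2^2\le C_3K^{-2p/d}, \tag{2.4}$$

with $C_3$ independent of $K$ and $M$.

*Stochastic error.* For each fixed $\alpha\in\mathcal F_n$ we have $L_n(\widehat\alpha_n)\ge L_n(\alpha)-1$, and so

$$\frac n3R(\widehat\alpha_n)\le\Delta(\mathcal F_n)+L_n(\alpha_0)-L_n(\alpha)+1 .$$

Take expectations. Proposition 2.2 with $M=L$ and Jensen's inequality give

$$\frac13ER(\widehat\alpha_n)\le\inf_{\alpha\in\mathcal F_n}R(\alpha)+\frac{5B\log(eN_n(\mathcal F_n))+1}n . \tag{2.5}$$

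Here $B$ does not depend on $n$. By Lemma 2.1 and (2.2)–(2.4), the right side is $O(\rho_n)$. Finally, $\|\widehat\alpha_n-\alpha_0\|_2^2\le BR(\widehat\alpha_n)$. □

## 3 Adaptation by complexity regularization

The adaptive estimator of DR uses none of $p$, $q$ and $L$. For $1\le r\le n$ set

$$\beta_n=\tfrac15\log\log n,\qquad \mathcal F_{n,r}=T_{\beta_n}\circ\mathcal F(K_{n,r}),\qquad \operatorname{pen}_n(r)=\frac{(\log n)^{8/5}}nK_{n,r}^4 .$$

Let $(r_n^*,\alpha_n^*)$ maximize $L_n(\alpha)-n\operatorname{pen}_n(r)$ over $r\le n$ and $\alpha\in\mathcal F_{n,r}$. This is their two-step definition written in one step.

**Theorem 3.1** *Under the assumptions of Theorem 2.3,*

$$E\|\alpha_n^*-\alpha_0\|_2^2=O\big((\log n)^{4/5}\rho_n\big),\qquad E|\Lambda(\alpha_n^*)-\Lambda(\alpha_0)|=O\big((\log n)^{3/5}\rho_n\big).$$

*In particular both errors are $O(\rho_n\log n)$, as asserted in Theorem 3.1 of DR.*

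**Proof:** Let $n\ge p$ be so large that $\beta_n\ge L$. Take $M=\beta_n$, so that $B=C_1(\log n)^{1/5}$. By (2.2), for large $n$ and all $r\le n$,

$$5B\log\big(eN_n(\mathcal F_{n,r})\big)\le10C_1C_2(\log n)^{6/5}K_{n,r}^4\le n\operatorname{pen}_n(r).$$

Put $\Delta^*=\max_{r\le n}\big(\Delta(\mathcal F_{n,r})-n\operatorname{pen}_n(r)\big)$. Bounding a maximum of exponentials by their sum, we get $Ee^{\Delta^*/(5B)}\le n$ from Proposition 2.2. Hence $E\Delta^*\le5B\log n$.

For each fixed $\alpha\in\mathcal F_{n,p}$, the definition of $\alpha_n^*$ gives

$$\frac n3R(\alpha_n^*)\le\Delta^*+L_n(\alpha_0)-L_n(\alpha)+n\operatorname{pen}_n(p)+1 .$$

Therefore

$$\frac13ER(\alpha_n^*)\le\inf_{\alpha\in\mathcal F_{n,p}}R(\alpha)+\operatorname{pen}_n(p)+\frac{5B\log n+1}n .$$

By (2.3), the penalty is at most $16(\log n)^{3/5}\rho_n$. By Lemma 2.1, (2.3) and (2.4), the other two terms are $O(B\rho_n)$. This proves the second claim. The first follows from Lemma 2.1, at the cost of one more factor $B$. □

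## 4 Covering numbers of sigmoid nets and regression estimation

It remains to prove (2.2). For a smooth map $F:\mathbb R^m\to\mathbb R^m$, call a solution of $F(x)=y$ *regular* if $\det DF(x)\ne0$. Let $\nu(F)$ be the supremum over $y$ of the number of regular solutions.

The next lemma is a crude special case of Khovanskii's bound, and the Rolle argument on a large sphere is his method (Khovanskii (1991)). Lotz and Natarajan (2026) give a self-contained account for general Pfaffian systems. For the equations considered here, one compactification and one repeated step suffice.

**Lemma 4.1** *Suppose that each component of $F:\mathbb R^m\to\mathbb R^m$ has the form $P_ie^{l_i}$, with $P_i$ a polynomial of degree at most $4$ and $l_i$ a linear form, possibly zero. Then $\nu(F)\le12^{m(m+1)}$.*

**Proof:** Let $H:\mathbb R^{m+1}\to\mathbb R^m$ be smooth with compact fibres. Let $h$ and $J$ be smooth functions such that $J$ has everywhere the same sign as $\det D(H,h)$. We claim that

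$$\nu(H,h)\le\nu(H,J). \tag{4.1}$$

Take $N$ regular solutions of $(H,h)=(y,t)$. They persist under small changes of $y$, so by Sard's theorem we may assume that $y$ is a regular value of $H$. Then $\Gamma=H^{-1}(y)$ is a finite union of circles. Orient it by the nonvanishing tangent field of cofactors of $DH$. The derivative of $h$ along $\Gamma$ then has the sign of $J$.

The $N$ solutions cut the circles containing them into $N$ disjoint open arcs. On each arc, $h$ is nonconstant and has equal values at the ends. So $J$ takes both signs there, and hence all values near $0$. A regular value $t'$ of $J|_\Gamma$ close enough to $0$ gives $N$ regular solutions of $(H,J)=(y,t')$. This proves (4.1).

Now adjoin to $F$ a variable $x_0$ and the component $x_0^2+|x|^2$. This does not decrease $\nu$, since finitely many regular solutions lift to regular solutions with $x_0>0$ on a large sphere. For any map with components $P_ie^{l_i}$, the Jacobian determinant is $e^{\sum l_i}J$, where

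$$J=\det(\nabla P_i+P_i\nabla l_i)_i$$

is a polynomial of degree at most $\sum_i\deg P_i$.

Use (4.1) to replace the $m$ original components, one at a time, by the polynomial $\pm J$ of the current map. The added component is never replaced, so the fibres stay compact. The sum of the degrees starts at no more than $4m+2$ and at most doubles in each step. We end with $m+1$ polynomials, each of degree at most $2^m(4m+2)\le12^m$. Bézout's inequality completes the proof. □

As in Karpinski and Macintyre (1997), we use a generic shift so that the number of constraints acting at once is at most the number of parameters. We then count nearest points directly, without passing through connected components or shattered sets. The distance from a generic point is a classical device (Milnor (1963, §6)). Related covering bounds for polynomial maps are in Zhang and Kileel (2023).

**Proposition 4.2** *The bound (2.2) holds for all $K\ge1$, $n\ge2$ and $0<M\le n$.*

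**Proof:** Fix $z_1,\dots,z_{4n}$. Put $s=(d+2)K$ and $g_j(\theta)=f_\theta(z_j)$ for $\theta\in\mathbb R^s$. For $S\subset\{1,\dots,4n\}$ let $g_S=(g_j)_{j\in S}$ and

$$\Phi_S(\theta,\eta)=\Big(g_S(\theta),\ \theta+\sum_{j\in S}\eta_j\nabla g_j(\theta)\Big),\qquad \eta\in\mathbb R^S .$$

For $S=\emptyset$ this is the identity. Choose $\tau\in\mathbb R^{4n}$ and $\theta_0\in\mathbb R^s$ such that, for every $S$ and every $y\in\prod_{j\in S}(\tau_j+\frac1n\mathbb Z)$,

$$y\text{ is a regular value of }g_S\quad\text{and}\quad(y,\theta_0)\text{ is a regular value of }\Phi_S. \tag{4.2}$$

By Sard's theorem, this excludes only countably many null sets of pairs $(\tau,\theta_0)$.

*The cover.* The points of $V_j=(\tau_j+\frac1n\mathbb Z)\cap[-n,n]$ cut $\mathbb R$ into closed intervals, two of them unbounded. On each interval, $T_M$ varies by at most $1/n$. A choice of one interval $I_j$ for each $j$ defines a closed cell

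$$\{\theta:\ g_j(\theta)\in I_j\text{ for all }j\}.$$

In each nonempty cell choose a point nearest to $\theta_0$. The corresponding functions $T_M\circ f_\theta$ form a cover.

Let $\theta$ be a chosen point, $S=\{j:g_j(\theta)\in V_j\}$ and $y=g_S(\theta)$. By (4.2), the gradients $\nabla g_j(\theta)$, $j\in S$, are linearly independent. In particular $|S|\le s$. Near $\theta$, the manifold $\{g_S=y\}$ stays in the cell, because the other constraints are strict. So $\theta$ locally minimizes $|\cdot-\theta_0|^2$ on this manifold. Lagrange's rule gives $\eta$ with

$$\Phi_S(\theta,\eta)=(y,\theta_0), \tag{4.3}$$

and this solution is regular by (4.2).

There are at most $12n^3$ pairs $(j,y_j)$ with $y_j\in V_j$, and $(S,y)$ is specified by at most $s$ of them. The size of the cover is therefore at most

$$(1+12n^3)^s\max_{|S|\le s}\nu(\Phi_S). \tag{4.4}$$

*The count.* For $i\le K$ and $j\in S$ introduce unknowns $u_{ij},v_{ij}$ and the equations

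$$(v_{ij}-1)\,e^{a_i^Tz_j+b_i}=1,\qquad u_{ij}v_{ij}=1. \tag{4.5}$$

They determine $(u,v)$ uniquely, with $u_{ij}=\sigma(a_i^Tz_j+b_i)$, and their Jacobian in $(u,v)$ is invertible at the solution. In $\Phi_S$ substitute

$$g_j=\sum_ic_iu_{ij},\qquad \partial_{c_i}g_j=u_{ij},\qquad \nabla_{(a_i,b_i)}g_j=c_iu_{ij}(1-u_{ij})\,(z_j,1).$$

Its components become polynomials of degree at most $4$ in $(\theta,\eta,u)$. Together with the left sides of (4.5), they form a map $F$ as in Lemma 4.1, in

$$m=s+|S|+2K|S|\le4(d+2)K^2$$

variables. At points satisfying (4.5), the chain rule shows that $D\Phi_S$ is the Schur complement in $DF$ of the invertible block just mentioned. Regular solutions therefore lift to regular solutions, and

$$\nu(\Phi_S)\le\nu(F)\le12^{m(m+1)}.$$

Insert this in (4.4) and take logarithms. □

This completes the proofs of Theorems 2.3 and 3.1.

The argument also gives the regression rate (4.11) of DR for bounded responses. Let $|V|\le M$ and $f^*(x)=E(V\mid X=x)$. For $|f|\le M$, the loss $\ell_f=(V-f(X))^2-(V-f^*(X))^2$ is $4M$-Lipschitz in $f(X)$ and satisfies

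$$|\ell_f|\le4M^2,\qquad E\ell_f=E(f-f^*)^2(X),\qquad E\ell_f^2\le16M^2E\ell_f .$$

These are the only properties of the loss used in Proposition 2.2. So (2.5) holds for least squares, with $B=\max(4M,16M^2)$ and $R(f)=E\ell_f$.

The exponent $4$ in (2.2) comes from applying Lemma 4.1 in $O(K^2)$ variables. We do not improve it.
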